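# A Short Proof of the Regret Bounds for High-Dimensional Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The SI-BO algorithm of Djolonga, Krause and Cevher optimizes a function of $d$ variables that depends only on an unknown $k$-dimensional subspace, and its regret is polynomial in $d$. The original analysis rests on the theory of low-rank matrix recovery. We prove both the noiseless and the noisy bound without that theory. A reflection argument shows that $\mathcal O(k+\log(1/\delta))$ random gradients already determine the subspace. With so few gradients, the original sampling budget suffices to make the algorithm's linear system overdetermined, and elementary linear algebra bounds the recovery error. The proof also improves the dependence on $k$ and $d$, and after retuning it lowers the noisy-case term from $T^{4/5}$ to $T^{2/3}$.

## 1 Introduction

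Bayesian optimization searches for the maximum of an unknown function whose values are noisy and costly to observe. Its guarantees deteriorate exponentially with the dimension, so high-dimensional problems require additional structure. Djolonga, Krause and Cevher [1] assume that $f(\mathbf x)=g(A\mathbf x)$ for an unknown $k\times d$ matrix $A$. Their algorithm, SI-BO, estimates the row space of $A$ from finite differences and then runs GP-UCB [2] on the estimate. Their main result, Theorems 4 and 5 of [1], says that not knowing $A$ costs only a polynomial in $d$.

Most of the work behind this result concerns the first stage. The gradients of $f$ are sampled at a number of centers proportional to $d$. The resulting matrix has many more entries than there are measurements, so it must be recovered through its low rank.

We show that this difficulty can be avoided. *Under the assumptions of [1], the number of centers need not grow with $d$.* The gradient matrix then has fewer entries than there are measurements. We keep the sampling scheme, the estimator, the step sizes and the resampling rule of [1], and use fewer centers and directions.

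**Previous work.** Learning $A$ from a matrix of gradients goes back to Fornasier, Schnass and Vybíral [3]. The low-rank formulation is due to Tyagi and Cevher [4], building on Candès and Plan [5]. Both [1] and the parallel work [6] follow that analysis. Closest in spirit to our approach is the work of Fornasier, Vybíral and Daubechies [7], who avoid compressed sensing by measuring every partial derivative; see also [8, 9] on learning subspaces from sampled gradients. The design in [7] differs from that of SI-BO, and its analysis uses matrix Chernoff and Wedin bounds under an assumed conditioning parameter. Recent results on multi-index bandits [10] concern a different, contextual model with monotone rewards.

We borrow several ideas. Lemma 7 is the small-ball method of Koltchinskii and Mendelson [11]. The regret decomposition and the Fourier computation in Lemma 2 come from [1], the latter after Bull [12], and we prove both here. The comparison point in Lemma 2 is a rescaling of one used by Sunkara and Tripathy [13], who enlarge the search domain instead. A loss that is quadratic in the angular error is familiar from linear bandits on the sphere [14].

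This paper contributes the following:

- A short proof of Theorems 4 and 5 of [1] that uses no restricted isometry property, nuclear-norm recovery theorem, matrix Chernoff bound or singular subspace perturbation theorem.
- Sharper bounds from the same argument, which remain valid if the Dantzig Selector is replaced by ordinary least squares.

## 2 Background and Problem Statement

**Goal.** Let $r=1+\bar\varepsilon$ with $\bar\varepsilon>0$, and let $D\subset\mathbb R^d$ and $\mathcal Z\subset\mathbb R^k$ be the closed balls of radius $r$ about the origin. We query $f:D\to[0,1]$ at points $\mathbf x_1,\dots,\mathbf x_T$. If $\mathbf x^*$ maximizes $f$, the cumulative regret is $R_T=\sum_{t=1}^T (f(\mathbf x^*)-f(\mathbf x_t))$, which is at most $T$.

**Assumptions.** We work under the hypotheses of [1].

1. We have $f(\mathbf x)=g(A\mathbf x)$, where $AA^T=I_k$ and $g$ lies in the reproducing kernel Hilbert space $\mathcal H_\kappa$ on $\mathcal Z$, with $\|g\|^2_{\mathcal H_\kappa}\le B$.
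2. The kernel is isotropic, continuous and integrable, and its Fourier transform $\mathcal F\kappa$ is radially non-increasing. As in [2], it is normalized so that $\kappa(\mathbf z,\mathbf z)\le1$.
3. The Hessian of $g$ is Lipschitz, and $H=\nabla^2g(\mathbf 0)$ is invertible.
4. All partial derivatives of $g$ of order at most two are bounded by $C_2$.
5. Each query is corrupted by independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known.

**Notation and constants.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_{\min}$ for the least singular value. Fix $\delta\in(0,1/2]$ and put $\ell=\log(8/\delta)=\mathcal O(\log(1/\delta))$. Let $\mu=\sigma_{\min}(H)$, and choose $\rho\in(0,1]$ such that

$$\|\nabla^2g(\mathbf z)-H\|\le\mu/2\quad\text{whenever }\|\mathbf z\|\le\rho. \tag{1}$$

In the regime $k\ll d$, precisely when $d\ge16k/\rho^2$, our implied constants depend only on $C_2$, $\mu$ and $\bar\varepsilon$. The results also hold for all smaller $d$, with constants that may in addition depend on $k$ and $\rho$. The constants of [1] likewise depend on $g$, through the estimate $\alpha=\Theta(1/d)$ for the conditioning parameter of [4].

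**Standard tools.** We use three general results. The first two concern only the optimization stage, and [1] uses them as well.

*(F1) Fourier form of the norm* [12, Lemmas 1 and 2]. The squared $\mathcal H_\kappa$-norm of a function on $\mathcal Z$ is the minimum of $\int|\mathcal Fh|^2/\mathcal F\kappa$ over its continuous extensions $h\in L^2(\mathbb R^k)$, with $0/0=0$. The function belongs to $\mathcal H_\kappa$ exactly when this is finite.

*(F2) Regret of GP-UCB* [2, Theorem 3]. Suppose that the objective has squared norm at most $B$, and that the noise is a martingale difference sequence bounded by $\hat\sigma$. Let $\gamma_t$ be the maximal information gain of $t$ points of $\mathcal Z$. Run GP-UCB with noise parameter $\hat\sigma$ and $\beta_t=2B+300\gamma_t\log^3(4t/\delta)$. With probability at least $1-\delta/4$, its regret after $T$ rounds is at most

$$R_{UCB}(T,g,\kappa):=\sqrt{8T\beta_T\gamma_T/\log(1+\hat\sigma^{-2})}.$$

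This is the guarantee one would have if $A$ were known.

*(F3) Vapnik–Chervonenkis theorem for half-spaces* [15, Theorems 6.8 and 9.3]. There is an absolute constant $C$ with the following property. Draw at least $C(p+\ell)/\theta^2$ i.i.d. points in $\mathbb R^p$, where $\theta\in(0,1)$. With probability at least $1-e^{-\ell}$, the empirical frequency of every closed half-space is within $\theta$ of its probability.

## 3 The SI-BO Algorithm

We recall the two stages of the algorithm and fix its parameters.

**Subspace Learning.** Draw centers $\xi_1,\dots,\xi_{m_X}$ uniformly from $\mathbb S^{d-1}$, and directions $\varphi_{i,j}$, for $i\le m_\Phi$ and $j\le m_X$, uniformly from $\{\pm1/\sqrt{m_\Phi}\}^d$, all independently. Fix a step size $\varepsilon\in(0,1]$. Query each $\xi_j$ and each $\xi_j+\varepsilon\varphi_{i,j}$ a total of $N$ times, and write $\bar f$ for the averaged answers. This takes $n=Nm_X(m_\Phi+1)$ rounds. Set

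$$y_i=\frac1\varepsilon\sum_{j=1}^{m_X}\big(\bar f(\xi_j+\varepsilon\varphi_{i,j})-\bar f(\xi_j)\big).$$

The matrix of gradients at the centers is $X=A^TG$, where $G=[\nabla g(A\xi_1),\dots,\nabla g(A\xi_{m_X})]$. For a $d\times m_X$ matrix $Y$ with columns $Y_j$, let $\mathcal A(Y)_i=\sum_j\langle\varphi_{i,j},Y_j\rangle$. Then $\mathbf y=\mathcal A(X)+\mathbf w$, where $\mathbf w$ collects the curvature errors and the noise. The Dantzig Selector returns a matrix $\hat X$ of least nuclear norm subject to

$$\|\mathcal A^*(\mathbf y-\mathcal A(\hat X))\|\le\lambda. \tag{2}$$

The rows of $\hat A$ are the top $k$ left singular vectors of $\hat X$.

For a sufficiently large integer constant $K\ge\bar\varepsilon^{-2}$, we choose

$$m_X=K\lceil k+\ell\rceil,\qquad m_\Phi=Kd\,m_X. \tag{3}$$

These lie within the budgets $m_X=\mathcal O(kd\log(1/\delta))$ and $m_\Phi=\mathcal O(k^2d\log(1/\delta))$ allowed by the theorems of [1]. Since $\|\varphi_{i,j}\|\le K^{-1/2}\le\bar\varepsilon$, all queries lie in $D$.

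**Optimizing $\hat g$.** In the remaining rounds, run GP-UCB on $\hat g(\mathbf z)=f(\hat A^T\mathbf z)$ over $\mathcal Z$, with $2B$ in place of $B$. We start it from its prior, as the analysis in [1, Lemma 1] does. The pseudocode in [1] also passes the first-stage observations to the Gaussian process, a step that neither analysis treats.

**Handling the noise.** Take any $\hat\sigma>0$ that a single noise term exceeds in absolute value with probability at most $\delta/(4T)$. For $\sigma>0$, one such choice is $\hat\sigma=\sigma\sqrt{2\log(8T/\delta)}$. In (2) we allow any $\lambda\in[0,\Lambda]$, where

$$\Lambda=\sqrt{m_\Phi}\,\big(C_2k^2\varepsilon+3\sqrt{v\ell}\big),\qquad v=\frac{2m_X\sigma^2}{N\varepsilon^2}. \tag{4}$$

This range contains the value used in [1, Eq. 4] at the averaged noise level $\sigma/\sqrt N$, because $dm_X\le m_\Phi$ and $\ell\ge2$. It also contains $\lambda=0$, which gives least squares.

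## 4 Theoretical Analysis

**Overview.** The two stages interact through a single number. Let $1\ge c_1\ge\dots\ge c_k\ge0$ be the singular values of $M=A\hat A^T$, that is, the cosines of the principal angles between the two subspaces. Put

$$s^2=\sum_{i=1}^k(1-c_i^2).$$

We first bound the regret in terms of $s$, and then bound $s$. All proofs are in the appendix.

**Lemma 1** *Conditionally on the first stage, with probability at least $1-\delta/2$,*

$$R_T\le n+(2+C_2r\sqrt k)\,s^2T+2R_{UCB}(T,g,\kappa).$$

**Effects of Subspace Alignment.** Since $\hat g(\mathbf z)=g(M\mathbf z)$, a tilted subspace can lower the maximum and raise the norm. The next lemma, on which Lemma 1 rests, controls both effects. The analysis in [1] approximates $f$ uniformly, with an error linear in $s$. Only the maximum matters for the regret, and the loss in the maximum is quadratic.

**Lemma 2** *If $s^2\le1/2$, then*

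$$f(\mathbf x^*)-\max_{\mathcal Z}\hat g\le C_2r\sqrt k\,s^2\qquad\text{and}\qquad\|\hat g\|^2_{\mathcal H_\kappa}\le2\|g\|^2_{\mathcal H_\kappa}.$$

**Accuracy of Subspace Learning.** With the sample sizes (3), one small-ball estimate bounds the least singular values of both $G$ and $\mathcal A$ from below. Every matrix satisfying (2) is then close to $X$, whether or not it minimizes the nuclear norm.

**Lemma 3** *With probability at least $1-\delta/2$, we have $s=\mathcal O(\sqrt d\,\Lambda)$.*

**Regret Bounds.** Substitute Lemma 3 and (4) into Lemma 1. For every $\varepsilon\in(0,1]$ and $N\ge1$, with probability at least $1-\delta$,

$$R_T\le\mathcal O\Big(\underbrace{Nm_Xm_\Phi}_{\text{sampling}}+\underbrace{k^{4.5}d\,m_\Phi\varepsilon^2T}_{\text{curvature}}+\underbrace{\frac{\sqrt k\,d\,m_Xm_\Phi\,\ell\,\sigma^2T}{N\varepsilon^2}}_{\text{noise}}\Big)+2R_{UCB}(T,g,\kappa). \tag{5}$$

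Both theorems are instances of (5). They keep their numbers from [1].

*Noiseless Observations.* Here the sampling term dominates the other two.

**Theorem 4** *Let $\sigma=0$. Choose $m_X,m_\Phi$ as in (3), $\varepsilon=k^{-2.25}d^{-1.5}T^{-1/2}$ and $N=1$. With probability at least $1-\delta$,*

$$R_T\le\mathcal O\big(d(k+\ell)^2\big)+2R_{UCB}(T,g,\kappa).$$

*In particular, $R_T\le\mathcal O(k^3d^2\log^2(1/\delta))+2R_{UCB}(T,g,\kappa)$.*

*Noisy Observations.* Here we resample according to the rule of [1].

**Theorem 5** *Let $\sigma>0$. Choose $m_X,m_\Phi$ as in (3), $\varepsilon=k^{-2.25}d^{-1.5}T^{-1/5}$ and $N=\lceil\sigma^2k^2dT^{2/5}m_\Phi/\varepsilon^2\rceil$. With probability at least $1-\delta$,*

$$R_T\le\mathcal O\big(\sigma^2k^{6.5}d^6(k+\ell)^3T^{4/5}+d(k+\ell)^2+\ell^2T^{3/5}\big)+2R_{UCB}(T,g,\kappa).$$

*In particular, at any fixed noise level, $R_T\le\mathcal O(\sigma^2k^{11.5}d^7T^{4/5}\log^3(1/\delta))+2R_{UCB}(T,g,\kappa)$.*

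The last form absorbs the terms that carry no factor $\sigma^2$, just as [1] absorbs its approximation error $T^{4/5}$. Its constant is independent of $\sigma$ as soon as $\sigma^2\ge k^{-9.5}d^{-6}$.

Balancing the three terms of (5) gives a better exponent.

**Corollary 6** *Let $\sigma>0$ and $Q=\big((kd\,m_X)^5\ell\sigma^2T^2\big)^{1/3}$. For suitable $\varepsilon$ and $N$, with probability at least $1-\delta$,*

$$R_T\le\mathcal O\big(Q+d(k+\ell)^2\big)+2R_{UCB}(T,g,\kappa).$$

## 5 Conclusion

The regret guarantees of SI-BO do not require low-rank recovery. An invertible Hessian at the origin makes a random gradient point appreciably in any prescribed direction of the subspace with constant probability. A few centers therefore suffice, and their gradients can be read off from an overdetermined linear system. This gives the bounds of [1] with fewer samples and more elementary tools.

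## References

[1] J. Djolonga, A. Krause and V. Cevher. High-dimensional Gaussian process bandits. *NIPS*, 2013.

[2] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010. arXiv:0912.3995.

[3] M. Fornasier, K. Schnass and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.

[4] H. Tyagi and V. Cevher. Learning non-parametric basis independent models from point queries via low-rank methods. *Appl. Comput. Harmon. Anal.*, 2014.

[5] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

[6] H. Tyagi, S. Stich and B. Gärtner. Stochastic continuum armed bandit problem of few linear parameters in high dimensions. arXiv:1312.0232.

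[7] M. Fornasier, J. Vybíral and I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592.

[8] P. Constantine and D. Gleich. Computing active subspaces with Monte Carlo. arXiv:1408.0545.

[9] C. Cartis, X. Liang, E. Massart and A. Otemissov. Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825.

[10] D. Dey, V. Danait, S. Bhore and A. Ghosh. Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.

[11] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

[12] A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

[13] R. Sunkara and A. Tripathy. Adaptive partitioning schemes for optimistic optimization. *ICML*, 2025. arXiv:2610.04039.

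[14] P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.

[15] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

## APPENDIX

## A Effects of Subspace Alignment

**Proof** (Lemma 2) We have $(\det M)^2=\prod_i\big(1-(1-c_i^2)\big)\ge1-s^2\ge1/2$, so $M$ is invertible.

The point $\mathbf z=c_kM^{-1}A\mathbf x^*$ lies in $\mathcal Z$, because $\|M^{-1}\|=1/c_k$. Since $\|\nabla g\|\le C_2\sqrt k$ and $1-c_k\le1-c_k^2\le s^2$,

$$f(\mathbf x^*)-\hat g(\mathbf z)=g(A\mathbf x^*)-g(c_kA\mathbf x^*)\le C_2r\sqrt k\,s^2.$$

For the norm, let $h$ be the minimizing extension of $g$ in (F1). Then $h\circ M$ extends $\hat g$, and its Fourier transform is $|\det M|^{-1}\mathcal Fh(M^{-T}\omega)$. A change of variables gives

$$\|\hat g\|^2_{\mathcal H_\kappa}\le\frac1{|\det M|}\int\frac{|\mathcal Fh(\omega)|^2}{\mathcal F\kappa(M^T\omega)}\,d\omega\le2\|g\|^2_{\mathcal H_\kappa},$$

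where we used that $\|M^T\omega\|\le\|\omega\|$ implies $\mathcal F\kappa(M^T\omega)\ge\mathcal F\kappa(\omega)$. $\square$

## B Regret Bounds

### B.1 Proof of Lemma 1

If $n\ge T$ or $s^2>1/2$, the claim follows from $R_T\le T$. Otherwise Lemma 2 applies. The first stage costs at most $n$, and the gap between $f(\mathbf x^*)$ and $\max\hat g$ costs at most $C_2r\sqrt k\,s^2T$.

What remains is the regret of GP-UCB on $\hat g$, whose squared norm is at most $2B$. Clip the second-stage noise to $[-\hat\sigma,\hat\sigma]$. This changes the run with probability at most $\delta/4$, and by symmetry the clipped noise still has mean zero. Apply (F2) with $2B$ in place of $B$, which at most doubles $\beta_T$. Outside a further event of probability $\delta/4$, the regret on $\hat g$ is at most $\sqrt2\,R_{UCB}(T,g,\kappa)$. $\square$

### B.2 Small-Ball Estimates

The Paley–Zygmund inequality, applied to $S^2$, gives

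$$\mathbb ES^2=1,\quad\mathbb ES^4\le3\quad\Longrightarrow\quad\mathbb P(|S|\ge1/2)\ge(3/4)^2/3=3/16. \tag{6}$$

Estimates of this kind bound the least singular value of a tall random matrix.

**Lemma 7** (after [11]) *For each $q\in(0,1]$ there is a constant $K_q$ with the following property. Let $W$ have $m\ge K_q(p+\ell)$ i.i.d. rows $W_i\in\mathbb R^p$. Suppose that $t>0$ and that $\mathbb P(|\langle\mathbf u,W_1\rangle|\ge t)\ge q$ for every unit vector $\mathbf u$. Then $\sigma_{\min}(W)\ge t\sqrt{qm/2}$ with probability at least $1-e^{-\ell}$.*

**Proof** Apply (F3) with $\theta=q/4$. For every unit $\mathbf u$, the set $\{|\langle\mathbf u,\cdot\rangle|\ge t\}$ is a disjoint union of two half-spaces, so it contains at least $qm/2$ of the rows. Hence $\|W\mathbf u\|^2\ge t^2qm/2$. $\square$

The next lemma is the reason why few centers suffice.

**Lemma 8** *There are $a,q>0$, depending only on $k,\mu,\rho$, such that for every $d>k$, every unit $\mathbf u\in\mathbb R^k$ and $\xi$ uniform on $\mathbb S^{d-1}$,*

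$$\mathbb P\big(|\langle\mathbf u,\nabla g(A\xi)\rangle|\ge a/\sqrt d\big)\ge q.$$

*For $d\ge16k/\rho^2$ one can take $a=\mu/4$ and $q=1/16$.*

**Proof** Put $\psi=\langle\mathbf u,\nabla g\rangle$ and $\mathbf b=H\mathbf u/\|H\mathbf u\|$. By (1), on the ball of radius $\rho$ the derivative of $\psi$ in the direction $\mathbf b$ is at least $\|H\mathbf u\|-\mu/2\ge\mu/2$.

The law of $\mathbf z=A\xi$ is orthogonally invariant and depends only on $k$ and $d$. In particular, the reflection $\mathbf z'=\mathbf z-2\langle\mathbf b,\mathbf z\rangle\mathbf b$ has the same law. Let $\tau=\frac12\min\{\rho,d^{-1/2}\}$ and

$$E=\{\|\mathbf z\|\le\rho,\ |\langle\mathbf b,\mathbf z\rangle|\ge\tau\}.$$

On $E$, the segment from $\mathbf z$ to $\mathbf z'$ lies in that ball, is parallel to $\mathbf b$, and has length at least $2\tau$. Thus $|\psi(\mathbf z)-\psi(\mathbf z')|\ge\mu\tau$, and one of the two values has modulus at least $\mu\tau/2$. As they have the same law,

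$$\mathbb P(|\psi(\mathbf z)|\ge\mu\tau/2)\ge\mathbb P(E)/2.$$

Suppose that $d\ge16k/\rho^2$, so that $\tau=1/(2\sqrt d)$. The variable $S=\sqrt d\langle\mathbf b,\mathbf z\rangle$ has $\mathbb ES^2=1$ and $\mathbb ES^4=3d/(d+2)$, so (6) applies. Markov's inequality gives $\mathbb P(\|\mathbf z\|>\rho)\le k/(d\rho^2)\le1/16$. Hence $\mathbb P(E)\ge1/8$.

For each of the finitely many remaining $d>k$, the number $\mathbb P(E)$ depends only on $k,d,\rho$. It is positive because $\tau<\rho$ and $\mathbf z$ has a positive density on the open unit ball. Since $\tau\ge\rho/(2\sqrt d)$, we may take $a=\mu\rho/4$, and for $q$ the least of $1/16$ and these values of $\mathbb P(E)/2$. $\square$

### B.3 Proof of Lemma 3

If $d=k$ then $s=0$, so assume $d>k$.

*Singular values.* By Lemma 8, we may apply Lemma 7 to $G^T$. We may also apply it to $\mathcal A$, viewed as an $m_\Phi\times dm_X$ matrix, with $t=1/(2\sqrt{m_\Phi})$ and probability $3/16$. Indeed, the inner product of a unit vector with a vector of independent signs satisfies (6). Take $K\ge\max\{K_q,2K_{3/16}\}$ in (3), with $a,q$ from Lemma 8. Then, with probability at least $1-2e^{-\ell}$,

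$$\sigma_{\min}(G^T)\ge a\sqrt{\frac{q\,m_X}{2d}},\qquad\sigma_{\min}(\mathcal A)\ge\frac12\sqrt{\frac3{32}}>\frac17. \tag{7}$$

*Measurement error.* Write $\mathbf w=\mathbf e+\zeta$, where $\mathbf e$ is the curvature error and $\zeta$ is the noise. Since $\|\nabla^2f\|\le kC_2$ and $\|\varphi_{i,j}\|^2=d/m_\Phi\le1/m_X$, Taylor's theorem gives $|e_i|\le C_2k\varepsilon/2$.

If $\sigma=0$, then $\zeta=0$. Otherwise each $\zeta_i$ has law $\mathcal N(0,v)$. The $\zeta_i$ are dependent, because they share the observations at the centers, but convexity gives

$$\mathbb E\exp\frac{\|\zeta\|^2}{4vm_\Phi}\le\frac1{m_\Phi}\sum_i\mathbb E\exp\frac{\zeta_i^2}{4v}=\sqrt2.$$

By Markov's inequality, $\|\zeta\|\le2\sqrt{m_\Phi v\ell}$ with probability at least $1-\sqrt2e^{-\ell}$. Therefore (7) and $\|\mathbf w\|\le\Lambda$ hold together, except with probability at most $(2+\sqrt2)e^{-\ell}<\delta/2$. The rest of the proof is deterministic.

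*Recovering $X$.* Since $\mathbf y=\mathcal A(X)+\mathbf w$,

$$\hat X-X=(\mathcal A^*\mathcal A)^{-1}\mathcal A^*\mathbf w-(\mathcal A^*\mathcal A)^{-1}\big[\mathcal A^*(\mathbf y-\mathcal A(\hat X))\big].$$

The bracketed matrix has $m_X$ columns, so by (2) its Frobenius norm is at most $\sqrt{m_X}\,\lambda$. By (7),

$$\|\hat X-X\|_F\le7\|\mathbf w\|+49\sqrt{m_X}\,\lambda\le56\sqrt{m_X}\,\Lambda.$$

*Recovering the subspace.* Let $P=I-\hat A^T\hat A$, an orthogonal projection. Then $\|PA^T\|_F^2=k-\|M\|_F^2=s^2$. The truncated SVD $\hat X-P\hat X$ is a best approximation of $\hat X$ of rank at most $k$, and $X$ has rank at most $k$. Hence $\|P\hat X\|_F\le\|\hat X-X\|_F$, and

$$s\,\sigma_{\min}(G^T)\le\|PA^TG\|_F=\|PX\|_F\le\|P\hat X\|_F+\|\hat X-X\|_F\le112\sqrt{m_X}\,\Lambda.$$

By (7), $s=\mathcal O(\sqrt d\,\Lambda)$. $\square$

### B.4 Regret Bounds

It remains to evaluate (5). By (3), $m_X=\Theta(k+\ell)=\mathcal O(k\ell)$ and $m_\Phi=\Theta(dm_X)$.

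#### B.4.1 Noiseless Case

**Proof** (Theorem 4) The sampling term is $\mathcal O(dm_X^2)$, the curvature term is $m_\Phi/d^2=\mathcal O(m_X/d)$, and the noise term vanishes. $\square$

#### B.4.2 Noisy Case

**Proof** (Theorem 5) We have $N\le1+\sigma^2k^{6.5}d^4m_\Phi T^{4/5}$, so the sampling term is

$$\mathcal O\big(dm_X^2+\sigma^2k^{6.5}d^6m_X^3T^{4/5}\big).$$

The curvature term is $\mathcal O(m_XT^{3/5}/d)$. Since $N\varepsilon^2\ge\sigma^2k^2dT^{2/5}m_\Phi$, the noise term is at most $m_X\ell\,T^{3/5}/k^{1.5}$. Both are $\mathcal O(\ell^2T^{3/5})$. $\square$

**Proof** (Corollary 6) If $Q\ge T$, the claim follows from $R_T\le T$. Otherwise take $N=\lceil Q/(dm_X^2)\rceil$ and $\varepsilon^2=Q/(k^{4.5}d^2m_XT)\le1$. The sampling term is $\mathcal O(Q+dm_X^2)$ and the curvature term is $\mathcal O(Q)$. The noise term is $\mathcal O\big((kd\,m_X)^5\ell\sigma^2T^2/Q^2\big)=\mathcal O(Q)$. $\square$
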